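# Transportable Measurement Error Correction Without an Error Model Under the Main/External Validation Study Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An external validation study may share its measurement process with the main study while having a different exposure distribution. Li, Spiegelman, Wang, Wang and Zhou gave an asymptotically normal estimator for this setting, assuming a linear outcome model and a linear error model with constant variance. We obtain the same conclusions with no parametric model for the measurement process, for nonlinear as well as linear outcome models. Our estimator reweights the validation study by a split-sample kernel regression. It is root-$n$ consistent and asymptotically normal, with a consistent variance estimator, however ill posed the underlying inverse problem is. The error model is replaced by overlap, completeness and two smoothness conditions, of orders $r$ and $s$ in dimension $d$. For linear outcomes and $r+s>d$ we also determine the minimax rate, which the estimator attains. The rate is $n^{-1/2}$ if and only if both $r$ and $s$ exceed $d/4$.

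**Keywords:** External Validation Study; Measurement Error; Minimax Rate; Regression Calibration; Transportability

## 1 Introduction

Cohort studies often record diet or physical activity only through error-prone questionnaires. Regression calibration corrects the resulting bias by regressing the true exposure on its surrogate in a validation study (Rosner et al., 1989; Carroll et al., 2006). That regression depends on the exposure distribution, so it need not carry over from an external population. Nonparametric methods that transport the law of the exposure given the surrogate have the same weakness (Chen et al., 2005).

Li et al. (2026a) transport the model for the surrogate given the exposure instead. Their Theorem 1 gives consistency, asymptotic normality and variance estimation for a linear outcome model. It assumes three further linear models, one of which makes the error additive with constant variance. This restriction matters. In Section 3, their estimator converges to $-\beta_1$ under a multiplicative error that is identical in the two studies. Li et al. (2026b) examine when ordinary regression calibration remains valid, again under linear error models. Zhao et al. (2026) use external replicates and allow nonlinear outcomes. Their error law may vary with the confounders, but the error is additive, symmetric and conditionally independent of the exposure.

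Without an error model, the design is an instance of label shift (Zhang et al., 2013; Lee et al., 2025). The coefficients then depend on linear functionals of the solution of an integral equation with an unknown operator. Root-$n$ estimation of such functionals is tied to the solvability of a dual equation (Severini and Tripathi, 2012). Bennett et al. (2023) prove asymptotic normality when one of the two equations is sufficiently well posed. Kallus et al. (2021) avoid such conditions by bounding the error through the complexities of two function classes. For Sobolev classes, bounds of that kind reach $n^{-1/2}$ when both orders exceed $d/2$.

This article makes three contributions. First, we prove the conclusions of Theorem 1 of Li et al. (2026a) for a nonparametric measurement process, with no condition on the degree of ill-posedness and for any ratio of sample sizes. Adding a specification test gives one procedure that is valid under either their assumptions or ours. Second, the result covers logistic and log-linear outcomes, which they list as future work. Third, we prove matching minimax bounds, with a threshold at $d/4$ for each smoothness order separately. This differs from the well-posed missing data problem, where the threshold applies to the average of two orders (Robins et al., 2009).

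## 2 Methods

### 2.1 Notation

Let $Y$ be the outcome, $X$ and $Z$ the $p$-dimensional true and surrogate exposures, and $W$ the $q$ confounders. Write
$$U=(X,W),\qquad S=(Z,W),\qquad \tilde U=(1,U^{\rm T})^{\rm T},\qquad d=p+q .$$
The main study supplies $n_M$ independent copies of $(Y,S)$. An independent validation study supplies $n_V$ independent copies of $(U,S)$. Expectations are $E_M,E_V$, sample averages are $\mathbb P_M,\mathbb P_V$, and $n=\min(n_M,n_V)$.

The outcome model and surrogacy are expressed together by
$$E_M(Y\mid X,Z,W)=m(U;\beta),\tag{1}$$
with $m$ known. In the linear case, $m(U;\beta)=\tilde U^{\rm T}\beta$ and $\beta=(\beta_0,\beta_1^{\rm T},\beta_2^{\rm T})^{\rm T}$.

### 2.2 Regression Calibration

Li et al. (2026a) assume in both studies that
$$Z=c_0+C_1^{\rm T}X+C_2^{\rm T}W+e,\tag{2}$$
where $e$ is centered, independent of $U$, and has covariance $\Sigma_e$. They also assume linear models for $X$ given $S$ and for $Z$ given $W$ in the main study. Their slope estimator equals
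$$\widehat C_1(\widehat\Sigma_z-\widehat\Sigma_e)^{-1}\widehat\Sigma_z\widehat\beta_1^*.\tag{3}$$
Here $\widehat\beta_1^*$ is the naive slope, and $\widehat\Sigma_z$ is the main-study residual covariance of $Z$ on $W$. If the error variance depends on $X$, its average generally differs between the studies, and (3) subtracts the wrong matrix.

### 2.3 Transportability Assumption

We use single transportability in its distributional form: the law of $Z$ given $U$ is the same in both studies. We also assume overlap: the main-study law of $U$ has a density $\rho$ with respect to the validation law. With $\eta=\rho\,m(\cdot;\beta)$, these assumptions and (1) give
$$E_M\{f(S)\}=E_V\{\rho(U)f(S)\},\qquad E_M\{Yf(S)\}=E_V\{\eta(U)f(S)\}\tag{4}$$
whenever the expectations exist.

Following the corrected-score literature (Stefanski, 1989; Nakamura, 1990), call $f$ a *correction* of a function $c$ if
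$$E_V\{f(S)\mid U\}=c(U).\tag{5}$$
Under (2) with $C_1$ nonsingular, every quadratic in $U$ has a quadratic correction. We will ask only that certain corrections exist and have some smoothness. Their form is unknown.

Choose a vector $a(U;b)$ of the same length as $\beta$, and put
$$\Psi(b)=E_M[\{Y-m(U;b)\}a(U;b)]=E_V[\{\eta(U)-\rho(U)m(U;b)\}a(U;b)].$$
Then $\Psi(\beta)=0$. For linear and log-linear models take $a=\tilde U$. For the logistic model take $a=\tilde U\{1+\exp(-\tilde U^{\rm T}b)\}$, a weighting due to Huang and Wang (2001).

### 2.4 Transportable Estimation for the Main/External Validation Study Design

We estimate $\rho$ and $\eta$ from (4), and then fit the outcome model in the validation study, where $X$ is observed.

Let $H^t$ be the Sobolev space on $\mathbb R^d$ with norm $\|(1-\Delta)^{t/2}f\|_{L^2}$. Fix $r,s>0$ and continuous weights $\omega_U,\omega_S\ge1$. For bounded variables the weights can be 1. Define
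$$\mathcal F=\{\omega_Uf:f\in H^r\},\qquad \mathcal H=\{\omega_Sf:f\in H^s\},$$
with the inherited norms. Let
$$\kappa_t(x)=(2\pi)^{-d}\int(1+|v|^2)^{-t}\cos(v^{\rm T}x)\,dv,\tag{6}$$
where the integral is over $\mathbb R^d$ if $t>d/2$, and over $|v|\le n^{2/d}$ otherwise. Our kernels are
$$l(x,x')=\omega_U(x)\omega_U(x')\kappa_r(x-x'),\qquad k(x,x')=\omega_S(x)\omega_S(x')\kappa_s(x-x').$$
With $\gamma=\min(r,s)$, set
$$\epsilon_n=\begin{cases}n^{-1/2},&\gamma>d/4,\\ n^{-1/2}(\log n)^{1/4},&\gamma=d/4,\\ n^{-2\gamma/d},&\gamma<d/4.\end{cases}\tag{7}$$
The ridge parameter is $\tau=C_0\epsilon_n^2$, for a constant $C_0>0$.

**Algorithm 1.** Transportable estimation without an error model

1. Split the validation study into halves $I_1,I_2$ of size $N$, dropping one observation if necessary.
2. Form the following matrices, where $i$ ranges over the main study in $\mathsf K_M$:
$$\mathsf L=\{l(U_i,U_j)/N\}_{i\in I_2,j\in I_1},\quad \mathsf K=\{k(S_j,S_i)/N\}_{j\in I_1,i\in I_2},\quad \mathsf K_M=\{k(S_j,S_i)/n_M\}_{j\in I_1,\,i}.$$
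3. With $\mathbf Y$ the vector of outcomes, compute
$$(\widehat\rho_i)_{i\in I_2}=(\mathsf{LK}+\tau I)^{-1}\mathsf L\mathsf K_M\mathbf 1,\qquad(\widehat\eta_i)_{i\in I_2}=(\mathsf{LK}+\tau I)^{-1}\mathsf L\mathsf K_M\mathbf Y.$$
4. Exchange the halves to obtain the values on $I_1$.
5. Let $\widehat\beta$ minimize the norm of $\widehat\Psi(b)=\mathbb P_V[\{\widehat\eta-\widehat\rho\,m(U;b)\}a(U;b)]$ over the parameter set. In the linear case use $\widehat\beta=\{\mathbb P_V(\widehat\rho\,\tilde U\tilde U^{\rm T})\}^{-1}\mathbb P_V(\widehat\eta\,\tilde U)$.

If an inverse does not exist, set $\widehat\beta=0$. Step 3 combines kernel mean matching (Zhang et al., 2013) with the sample splitting used for many instruments (Angrist and Krueger, 1995; Bibaut et al., 2024). A penalty of order $1/n$ also appears in minimax linear estimation (Hirshberg and Wager, 2021).

Write $\bar\omega(x)=\omega(x)(1+|x|^2)^{d/2}$ for either weight. Our conditions are as follows.

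- **(C1)** Put $\Omega=\bar\omega_U(U)^2\bar\omega_S(S)^2$ in the validation study and $\Omega=(1+Y^2)\bar\omega_S(S)^2$ in the main study. Then $E\Omega<\infty$ in both. If $s\le d/2$, the measure $E\{\Omega1(S\in\cdot)\}$ has a bounded Lebesgue density in both studies. If $r\le d/2$, so does $E_V\{\Omega1(U\in\cdot)\}$.
- **(C2)** The functions $\rho$ and $\eta$ have versions in $\mathcal F$.
- **(C3)** The components of $a(\cdot;\beta)$ and $m(\cdot;\beta)a(\cdot;\beta)$ have corrections in $\mathcal H$. Let $h$ and $g$ collect the respective corrections of least norm.
- **(C4)** Completeness: if $\delta\in\mathcal F$ and $E_V\{\delta(U)\mid S\}=0$, then $\delta(U)=0$ almost surely.
- **(C5)** The parameter set is compact and convex, and $\beta$ is an interior point and the only zero of $\Psi$. The functions $a$ and $ma$ are continuously differentiable in $b$. They and their derivatives have an envelope that is square integrable in the validation study. The matrix $A=-\partial\Psi(\beta)/\partial b^{\rm T}$ is nonsingular.

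None of these conditions sets a rate of decay for the singular values of the operator in (5). When $r,s>d/2$, the variables may be discrete.

For variance estimation, estimate the correction of a function $c$ by
$$\widehat f(\cdot)=N^{-1}\sum_{j\in I_1}k(\cdot,S_j)\{(\mathsf L^{\rm T}\mathsf K^{\rm T}+\tau I)^{-1}\mathsf L^{\rm T}\mathbf c\}_j,\qquad \mathbf c=\{c(U_i)\}_{i\in I_2}.\tag{8}$$
Applying (8) to $a$ and $ma$ at $\widehat\beta$ gives $\widehat h$ and $\widehat g$. Let $\mathbb P_j$ denote the average over $I_j$, let $x^{\otimes2}=xx^{\rm T}$, and put
$$\widehat A=-\partial\widehat\Psi(\widehat\beta)/\partial b^{\rm T},\qquad\widehat\Sigma_M=\mathbb P_M(Y\widehat h-\widehat g)^{\otimes2},\qquad\widehat\Sigma_V=\mathbb P_2(\widehat\eta\,\widehat h-\widehat\rho\,\widehat g)^{\otimes2}.$$

**Theorem 1.** *Assume (1), single transportability, overlap and (C1)–(C5), with $\min(r,s)>d/4$ and $r+s>d$. For every $C_0>0$, as $n\to\infty$,*
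$$\widehat\beta-\beta=A^{-1}\{\mathbb P_M(Yh-g)-\mathbb P_V(\eta h-\rho g)\}+o_p(n^{-1/2}).\tag{9}$$
*In particular, if $n/n_M\to\lambda_M$ and $n/n_V\to\lambda_V$, with limits in $[0,1]$, then*
$$\sqrt n(\widehat\beta-\beta)\ \xrightarrow{d}\ \mathcal N\{0,\ A^{-1}(\lambda_M\Sigma_M+\lambda_V\Sigma_V)A^{-{\rm T}}\},$$
*where $\Sigma_M=E_M(Yh-g)^{\otimes2}$ and $\Sigma_V=E_V(\eta h-\rho g)^{\otimes2}$. The estimators $\widehat A$, $\widehat\Sigma_M$ and $\widehat\Sigma_V$ are consistent.*

Li et al. (2026a) need no overlap, because (2) permits extrapolation. A test in the style of Bierens (1982) retains this advantage when (2) holds. Fit (2) by least squares in the validation study, let $\mathbf r_i$ list the entries of $\widehat e_i$ and $\widehat e_i\widehat e_i^{\rm T}-\widehat\Sigma_e$, and put
$$\mathcal T_n^2=n_V^{-2}\sum_{i,j}\exp(-|U_i-U_j|^2)\,\mathbf r_i^{\rm T}\mathbf r_j .$$
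Let $\widetilde\beta$ be their estimator if $\mathcal T_n\le n_V^{-1/4}<|\det\widehat C_1|$, and $\widehat\beta$ otherwise.

**Corollary 1.** *Suppose that the outcome model is linear and all variables have finite fourth moments. Then $\widetilde\beta$ is root-$n$ consistent and asymptotically normal, with a consistently estimable variance, under the assumptions of either Theorem 1 above or Theorem 1 of Li et al. (2026a). Under the latter it equals their estimator with probability tending to one.*

We next show that $d/4$ is the exact minimax threshold. Take a linear outcome model and $\omega_U=\omega_S=1$. Let $\mathcal P_L$ consist of the laws satisfying (1), single transportability, overlap and the following bounds:

- $U$ and $S$ lie in $[0,1]^d$ and have densities at most $L$ in both studies, and $|Y|\le L$;
- the smallest eigenvalue of $E_M(\tilde U\tilde U^{\rm T})$ is at least $1/L$;
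- $\rho$ and $\eta$ have versions with $H^r$ norm at most $L$;
- each monomial in $U$ of degree at most two has a correction with $H^s$ norm at most $L$.

**Theorem 2.** *(i) Let $r+s>d$. For every $\delta>0$ there are $C_0$ and $C$ such that, for all large $n$,*
$$\sup_{\mathcal P_L}\Pr(|\widehat\beta-\beta|>C\epsilon_n)\le\delta .$$
*(ii) Let $r,s>0$ be arbitrary, let $(n_M+n_V)/n$ be bounded, and let $L$ be sufficiently large. There is $c>0$ such that, for all large $n$, every estimator $\check\beta$ satisfies*
$$\sup_{\mathcal P_L}\Pr(|\check\beta-\beta|>c\,\epsilon_n)\ge1/3 .$$
*This remains true if the supremum is restricted to laws satisfying (C4).*

Thus no amount of smoothness in $\rho$ compensates for rough corrections, and the converse also holds.

The proofs are in the Appendix, and we outline them here. The sampling noise in the operator is of the same order as the regularization, so it is not automatically negligible. We factor the noise through a compact operator and solve a reduced linear system. Independence of the two halves lets a Hilbert–Schmidt norm replace a trace, which lowers the requirement from $d/2$ to $d/4$. Compactness then turns strong convergence of the regularized inverses, which holds with no rate, into the norm convergence needed for (9). For the lower bound, we hide a weakly identified direction behind random signs.

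## 3 Illustrative Examples

**Multiplicative error.** Let $p=1$, $q=0$ and $Z=\Xi X$, with $\Xi$ uniform on $[1/2,3/2]$ and independent of $(X,Y)$. Take a linear outcome with finite variance. Although $E(Z\mid X)=X$ in both studies, (3) converges to
$$\frac{\beta_1\operatorname{var}_M(X)}{\operatorname{var}_M(X)+(E_MX^2-E_VX^2)/12}.$$
Table 1 gives exact limits when $X$ is uniform on $[1,3]$ in the validation study.

**Table 1.** Probability limits of the slope estimators.

| Method | Main-study $X$ uniform on $[1,2]$ | Main-study $X$ uniform on $[2,3]$ |
|---|---|---|
| Algorithm 1 | $\beta_1$ | $\beta_1$ |
| Li et al. (2026a) | $-\beta_1$ | $\beta_1/3$ |
| Regression calibration | $5\beta_1/8$ | $25\beta_1/88$ |
| Naive estimator | $3\beta_1/10$ | $3\beta_1/22$ |

Theorem 1 applies with $r=1/3$ and $s=1$. The functions $\rho$ and $\eta$ are piecewise linear with compact support, so they lie in $H^r$ for $r<1/2$. Smoothly truncated versions of $1$, $z$ and $12z^2/13$ correct $1$, $x$ and $x^2$. Condition (C4) follows from $E\{\delta(X)Z^j\}=E(\Xi^j)E\{\delta(X)X^j\}$ and polynomial approximation. Because $\rho$ has a jump, a theorem requiring $r>d/2$ would not cover this example.

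**An unknown reporting scale.** Let $p=1$, let all variables be bounded, and suppose that
$$t(Z,W)=\Xi X+e$$
for an unknown function $t$. Assume that $\Xi$ is positive and bounded away from zero, and that $(\Xi,e)$ is independent of $X$ given $W$, with an unknown law. Then $E\{t(Z,W)^j\mid U\}$ is a polynomial in $X$ of degree exactly $j$. Solving this triangular system gives a correction of every power of $X$, and (C4) follows as before. For linear outcomes, (C3) holds if $t$ and the first two conditional moments of $(\Xi,e)$ extend to functions with at least $s$ bounded derivatives.

If $\Xi=1$, then $\exp\{b\,t(Z,W)\}/E\{\exp(be)\mid W\}$ corrects $\exp(bX)$, and its derivative in $b$ corrects $X\exp(bX)$. When these functions are equally smooth, (C3) also holds for logistic and log-linear outcomes.

## 4 Discussion

Root-$n$ inference from an external validation study does not require a linear, additive or constant-variance error. In exchange, the whole conditional law of the surrogate must be shared, the validation study must cover the main-study exposures, and smooth corrections must exist. Normal inference also uses completeness, which the rate in Theorem 2(i) does not need.

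Several limitations remain. The limits in Theorem 1 and Corollary 1 hold at each fixed law, and we do not claim uniform coverage. We do not claim that the variance in Theorem 1 is the smallest possible. When $r+s\le d$ we have only the lower bound. We have run no simulations, so the finite-sample choice of $C_0$ needs study.

## Appendix: Theoretical derivations

Throughout, $\|\cdot\|_\alpha$ is the Schatten norm of an operator, so $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Put $\Lambda_n=n\epsilon_n^2$. We use two standard facts.

- The Kato–Seiler–Simon inequality (Simon, 2005, Theorem 4.1): on $L^2(\mathbb R^d)$, $\|F(x)G(-i\nabla)\|_\alpha\le C\|F\|_{L^\alpha}\|G\|_{L^\alpha}$ for $2\le\alpha<\infty$.
- If uniformly bounded operators $M_n$ converge strongly to $M$, and $\|D\|_\alpha<\infty$ with $\alpha<\infty$, then $\|(M_n-M)D\|_\alpha\to0$. This follows by finite-rank approximation of $D$.

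### Estimation of a linear functional

Let $\Pi$ be the orthogonal projection in $\mathcal H$ that removes from $f/\omega_S$ the frequencies excluded in (6). Thus $\Pi=I$ if $s>d/2$. Let $\phi(x)\in\mathcal H$ represent the functional $f\mapsto(\Pi f)(x)$, so that $\langle\phi(x),\phi(x')\rangle=k(x,x')$. Define $\psi(u)\in\mathcal F$ in the same way.

Fix $(T,\varrho)=(1,\rho)$ or $(Y,\eta)$, and a scalar function $c$ with a correction $f\in\mathcal H$. Put $\theta=E_V(\varrho c)$ and
$$\widehat B_j=\mathbb P_j\{\phi(S)\otimes\psi(U)\}:\mathcal F\to\mathcal H,\qquad\widehat\ell=\mathbb P_M\{T\phi(S)\},\qquad\widehat c=\mathbb P_2\{c(U)\psi(U)\},$$
$$\widehat\varrho=(\widehat B_1^*\widehat B_2+\tau)^{-1}\widehat B_1^*\widehat\ell,\qquad\widehat f=(\widehat B_1\widehat B_2^*+\tau)^{-1}\widehat B_1\widehat c .$$
The identity $(MM'+\tau)^{-1}M=M(M'M+\tau)^{-1}$ shows that these agree with Step 3 of Algorithm 1 and with (8). It also gives
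$$\widehat\theta:=\mathbb P_2(\widehat\varrho c)=\langle\widehat c,\widehat\varrho\rangle=\langle\widehat\ell,\widehat f\rangle .$$

**Lemma 1.** *Assume (C1), (C2) and $r+s>d$.*

*(a) For each $\delta>0$ there are $C_0,C$ such that $\Pr(|\widehat\theta-\theta|>C\epsilon_n)\le\delta$. They depend on the law only through bounds on $\|\varrho\|$, $\|f\|$ and the quantities in (C1).*

*(b) Suppose also that $\gamma>d/4$, that (C4) holds, and that $f$ has least norm. For every $C_0>0$,*
$$\widehat\theta=\mathbb P_M(Tf)+\mathbb P_2\{\varrho(c-f)\}+o_p(n^{-1/2}).$$

*(c) In the setting of (b), the following quantities are $o_p(1)$. If $r\ge s$:*
$$\max_{I_2}|\widehat\varrho-\varrho|/\bar\omega_U,\qquad\mathbb P_2\{\bar\omega_U^2(\widehat f-f)^2\},\qquad\mathbb P_M\{(1+Y^2)(\widehat f-f)^2\}.$$
*If $r<s$: the maximum of $|\widehat f-f|/\bar\omega_S$ over $I_2$ and the main study, and $\mathbb P_2\{\bar\omega_S^2(\widehat\varrho-\varrho)^2\}$. These statements persist if the values $c(U_i)$ receive data-dependent perturbations with root mean square $O_p(n^{-1/2})$.*

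*Proof.* Steps 1–5 treat $r\ge s$, in which case $r>d/2$. Step 6 treats $r<s$.

**Step 1: compactness.** Since $r+s>d$, we can choose $r'\in(d/2,r)$ and $\alpha_1,\alpha_2\in(2,\infty)$ with
$$1/\alpha_1+1/\alpha_2=1/2,\qquad(r-r')\alpha_1>d,\qquad s\alpha_2>d .$$
Let $\mu=E_V\{\bar\omega_U^21(S\in\cdot)\}+E_M\{(1+Y^2)1(S\in\cdot)\}$. Define $\Gamma$ on $\mathcal H$ by $\langle y,\Gamma y\rangle=\int y^2d\mu$, and put $\Gamma_n=\Pi\Gamma\Pi=\int\phi\otimes\phi\,d\mu$. Then
$$\|\Gamma_n^{1/2}\|_{\alpha_2}\le C,\qquad\|\Gamma_n\|_2\le C\Lambda_n,\qquad\|y-\Pi y\|_{L^2(\mu)}\le Cn^{-2s/d}\|y\|.\tag{A1}$$

For $s>d/2$, this holds because $\operatorname{tr}\Gamma<\infty$ and $\Pi=I$. Otherwise $\omega_S^2\,d\mu$ has a bounded integrable density $F^2$, and $\Gamma^{1/2}$ has the singular values of $F(x)(1-\Delta)^{-s/2}$. The Kato–Seiler–Simon inequality with exponent $\alpha_2$ gives the first bound. With exponent 4 it gives
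$$\|\Gamma_n\|_2^2\le C\int_{|v|\le n^{2/d}}(1+|v|^2)^{-2s}dv\le C\Lambda_n^2 .$$
Plancherel's identity gives the third bound. If $s>d/4$, then also $\|\Gamma\|_2<\infty$ and $\|\Gamma_n-\Gamma\|_2\to0$.

Next let $\chi(x)=(1+|x|^2)^{-d/2}$, and let $\mathcal G$ be the convolution kernel of $(1-\Delta)^{-r'/2}$. Define $D:\mathcal F\to L^2(\mathbb R^d)$ and $\psi_0(u)\in L^2(\mathbb R^d)$ by
$$Dx=\chi\,(1-\Delta)^{r'/2}(x/\omega_U),\qquad\psi_0(u)=\omega_U(u)\,\mathcal G(u-\cdot)/\chi .$$
Every derivative of the Fourier transform of $\mathcal G$ is square integrable, so $\mathcal G/\chi\in L^2$. Using $1+|x|^2\le2(1+|u|^2)(1+|u-x|^2)$ and the Kato–Seiler–Simon inequality, we obtain
$$\psi(u)=D^*\psi_0(u),\qquad\|\psi_0(u)\|\le C\bar\omega_U(u),\qquad\|D\|_{\alpha_1}\le C .\tag{A2}$$
Compose $D$ with the projection onto the closed span of the support of $\psi_0(U)$. Then (A2) still holds almost surely at the observations, and $Dx=0$ whenever $x(U)=0$ almost surely.

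**Step 2: noise bounds.** Define $B:\mathcal F\to\mathcal H$ by $\langle Bx,y\rangle=E_V\{x(U)y(S)\}$. Put
$$\mathbb B=\tau^{-1/2}\Pi B,\qquad G_j=\tau^{-1/2}(\mathbb P_j-E_V)\{\phi(S)\otimes\psi_0(U)\},$$
$$\xi=\tau^{-1/2}(\widehat\ell-\widehat B_2\varrho),\qquad\zeta=\tau^{-1/2}\,\mathbb P_2[\{c(U)-\Pi f(S)\}\psi_0(U)].$$
Thus $\tau^{-1/2}\widehat B_j=\mathbb B+G_jD$ and $D^*\zeta=\tau^{-1/2}(\widehat c-\widehat B_2^*f)$. By (5), (A1) and (A2),
$$E\|\zeta\|^2\le C\tau^{-1}(n^{-1}+n^{-4s/d})\le C/C_0 .$$
By (4), $\xi$ is centered. With $\nu^2=1/(n\tau)=1/(C_0\Lambda_n)$, every fixed bounded operator $M$ therefore satisfies
$$E\|MG_j\|_2^2+E\|M\xi\|^2\le C\nu^2\|M\Gamma_n^{1/2}\|_2^2 .\tag{A3}$$

Introduce the contractions
$$N_{\mathcal F}=(I+\mathbb B^*\mathbb B)^{-1},\qquad N_{\mathcal H}=(I+\mathbb B\mathbb B^*)^{-1},\qquad R=\mathbb BN_{\mathcal F},$$
and write
$$H_j=DR^*G_j,\qquad J=DN_{\mathcal F}D^*,\qquad Q_{jk}=G_j^*N_{\mathcal H}G_k,$$
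$$\mathsf a_n=\|RD^*\|_{\alpha_1}\le C,\qquad\mathsf q_n=\|\Gamma_n^{1/2}N_{\mathcal H}\Gamma_n^{1/2}\|_2\le\|N_{\mathcal H}\Gamma_n\|_2\le C\Lambda_n .$$
For every fixed $y\in\mathcal H$, (A3) gives
$$\begin{aligned}E(\|H_j\|^2+\|DR^*\xi\|^2)&\le C\nu^2\mathsf a_n^2,\\E(\|Q_{12}\|^2+\|G_1^*N_{\mathcal H}\xi\|^2)&\le C\nu^4\mathsf q_n^2,\\E(\|G_j^*y\|^2+\langle y,\xi\rangle^2)&\le C\nu^2\|y\|^2 .\end{aligned}\tag{A4}$$
The first line uses Hölder's inequality for Schatten norms. For the second, condition on $I_1$, which is independent of $(G_2,\xi)$, and take $M=G_1^*N_{\mathcal H}$. Then apply (A3) to $G_1$ with $M=\Gamma_n^{1/2}N_{\mathcal H}$.

**Step 3: a reduced system.** For $\{j,k\}=\{1,2\}$, consider
$$y+(\mathbb B+G_kD)x=y_0,\qquad x-(\mathbb B+G_jD)^*y=x_0 .\tag{A5}$$
Put $x_1=Dx$ and $y_1=G_j^*y$. Moving the noise terms to the right and solving gives
$$\begin{aligned}x&=R^*(y_0-G_kx_1)+N_{\mathcal F}(x_0+D^*y_1),\\y&=N_{\mathcal H}(y_0-G_kx_1)-R(x_0+D^*y_1).\end{aligned}\tag{A6}$$
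Apply $D$ to the first equation and $G_j^*$ to the second:
$$\begin{aligned}(I+H_k)x_1-Jy_1&=e_1:=DR^*y_0+DN_{\mathcal F}x_0,\\Q_{jk}x_1+(I+H_j^*)y_1&=e_2:=G_j^*N_{\mathcal H}y_0-G_j^*Rx_0 .\end{aligned}$$
Let $\mathcal E$ be the event that $\|H_1\|$, $\|H_2\|$ and $\|J\|\|Q_{12}\|$ are all at most $1/4$. On $\mathcal E$, the triangle inequality and substitution yield
$$\|x_1\|\le4(\|e_1\|+\|J\|\|e_2\|),\qquad\|y_1\|\le4(\|e_2\|+\|Q_{12}\|\|e_1\|).\tag{A7}$$
In particular, $x_0=y_0=0$ forces $x=y=0$. So on $\mathcal E$ the operator $\widehat B_1^*\widehat B_2+\tau$ is injective. It is then invertible, because $\widehat B_1^*\widehat B_2$ has finite rank, and the other inverses in the estimators exist as well.

The definitions of $\widehat\varrho$ and $\widehat f$ give two instances of (A5).

| System | $(j,k)$ | $x$ | $y$ | $x_0$ | $y_0$ |
|---|---|---|---|---|---|
| I | $(1,2)$ | $\widehat\varrho-\varrho$ | $\tau^{-1/2}(\widehat\ell-\widehat B_2\widehat\varrho)$ | $-\varrho$ | $\xi$ |
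| II | $(2,1)$ | $\tau^{-1/2}(\widehat c-\widehat B_2^*\widehat f)$ | $f-\widehat f$ | $D^*\zeta$ | $f$ |

Let $\bar\theta=\langle\widehat c,\varrho\rangle+\langle\widehat\ell,f\rangle-\langle f,\widehat B_2\varrho\rangle$. It has mean $\theta$ and variance at most $C/n$. In System I, expansion gives $\tau^{-1/2}(\widehat\theta-\bar\theta)=\langle\zeta,x_1\rangle-\langle f,y\rangle$. Hence, by (A6),
$$\tau^{-1/2}(\widehat\theta-\bar\theta)=\langle\zeta+G_2^*N_{\mathcal H}f,\,x_1\rangle-\langle N_{\mathcal H}f,\xi\rangle+\langle R^*f,\,D^*y_1-\varrho\rangle .\tag{A8}$$

**Step 4: proof of (a).** For $C_0\ge1$, (A4) gives $\Pr(\mathcal E^c)\le C/C_0$. In System I,
$$e_1=DR^*\xi-DN_{\mathcal F}\varrho,\qquad e_2=G_1^*N_{\mathcal H}\xi+G_1^*R\varrho .\tag{A9}$$
Both have bounded second moments, by (A4). By (A7) and Markov's inequality, the right side of (A8) is bounded in probability on $\mathcal E$, with the stated uniformity. This proves (a).

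**Step 5: proof of (b) and (c).** Now $\tau=C_0/n$, and $\nu$ and $\mathsf q_n$ are bounded. The spaces $\mathcal F$ and $\mathcal H$ are dense in the corresponding validation $L^2$ spaces. Therefore
$$\ker B=\{x:E_V(x(U)\mid S)=0\},\qquad\ker B^*=\{y:E_V(y(S)\mid U)=0\}.$$
The least-norm correction $f$ is orthogonal to $\ker B^*$. By (C4), we may choose the version of $\varrho$ orthogonal to $\ker B$.

The operators $N_{\mathcal F},N_{\mathcal H},R$ are, up to sign, blocks of the inverse of the identity plus a skew-adjoint operator. That inverse is a contraction. By the resolvent identity, replacing $\Pi B$ by $B$ changes each block by at most $\tau^{-1/2}\|B-\Pi B\|$. This is $o(1)$ by (A1), since $s>d/4$.

The spectral theorem and dominated convergence now show that $R$ and $R^*$ tend strongly to zero. They also show that $N_{\mathcal F}$ and $N_{\mathcal H}$ tend strongly to the projections onto $\ker B$ and $\ker B^*$. Consequently
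$$\mathsf a_n+\|N_{\mathcal F}\varrho\|+\|R\varrho\|+\|N_{\mathcal H}f\|+\|R^*f\|\to0 .\tag{A10}$$
By (C4), $D$ vanishes on $\ker B$, so compactness gives $\|J\|\to0$. From here on we use only (A10) and
$$\|J\|\,\mathsf q_n\to0 .\tag{A11}$$

By (A4), $\Pr(\mathcal E)\to1$. In (A9), $\|e_1\|=o_p(1)$ and $\|e_2\|=O_p(\mathsf q_n)+o_p(1)$. Thus $\|x_1\|=o_p(1)$ and $\|y_1\|=O_p(1)$ in System I, and (A8) is $o_p(1)$. Replacing $\Pi f$ by $f$ in $\bar\theta$ costs $O_p(n^{-2s/d})=o_p(n^{-1/2})$. This proves (b).

The first claim of (c) follows from $|\widehat\varrho(U_i)-\varrho(U_i)|\le C\bar\omega_U(U_i)\|x_1\|$.

In System II, $e_1=DR^*f+J\zeta$ and $e_2=G_2^*N_{\mathcal H}f-H_2^*\zeta$. Hence $\|x_1\|=O_p(\|J\|)+o_p(1)$ and $\|y_1\|=O_p(1)$. Let
$$\widehat\Gamma=\mathbb P_2(\bar\omega_U^2\,\phi\otimes\phi)+\mathbb P_M\{(1+Y^2)\,\phi\otimes\phi\}.$$
It has mean $\Gamma_n$ and is independent of $I_1$. By (A6) and (A3),
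$$\begin{aligned}\|\widehat\Gamma^{1/2}(f-\widehat f)\|&\le\|\widehat\Gamma^{1/2}N_{\mathcal H}f\|+\|\widehat\Gamma^{1/2}N_{\mathcal H}G_1\|_2\|x_1\|+\|\widehat\Gamma^{1/2}RD^*\|_2\|\zeta+y_1\|\\&=o_p(1)+O_p(\mathsf q_n)\|x_1\|+O_p(\mathsf a_n)=o_p(1).\end{aligned}$$
The left side is the weighted empirical norm of $\Pi f-\widehat f$. With (A1), this gives the other two claims of (c).

Perturbing $c(U_i)$ changes only $\zeta$, by $O_p(1)$ in norm. The argument for (c) used nothing about $\zeta$ except $\|\zeta\|=O_p(1)$.

**Step 6: the case $r<s$.** Exchange $(U,\mathcal F,\varrho,\widehat c,\widehat B_j)$ with $(S,\mathcal H,f,\widehat\ell,\widehat B_j^*)$. This exchanges $\widehat\varrho$ with $\widehat f$ and leaves $\widehat\theta$ and $\bar\theta$ unchanged.

Now $D$ and $\psi_0$ are built on $\mathcal H$. By overlap, (A2) holds at the main-study observations too. The operators $\Pi$ and $\Gamma$ act on $\mathcal F$, with $\mu=E_V\{\bar\omega_S^21(U\in\cdot)\}$. The noise vectors become
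$$\xi=\tau^{-1/2}\mathbb P_2[\{c(U)-f(S)\}\psi(U)],\qquad\zeta=\tau^{-1/2}[\mathbb P_M\{T\psi_0(S)\}-\mathbb P_2\{\Pi\varrho(U)\psi_0(S)\}].$$
By (5), $\xi$ is centered and $E\{(c-f)^2\mid U\}\le CE(\bar\omega_S^2\mid U)$, so (A3) holds. The bound on $E\|\zeta\|^2$ follows from (4) and (A1).

Only the reason for (A11) changes. We now have $\mathsf q_n\le\|N_{\mathcal F}\Gamma_n\|_2$. This tends to zero, because $\Gamma_n\to\Gamma$ in Hilbert–Schmidt norm and $\Gamma$ vanishes on $\ker B$ by (C4). Since $\|J\|$ is bounded, (A11) holds, and Steps 3–5 apply.

Finally, perturbing $c(U_i)$ adds a term $\xi'$ to $\xi$. The Cauchy–Schwarz inequality gives $\|M\xi'\|\le O_p(1)\{\mathbb P_2\|M\psi(U)\|^2\}^{1/2}$, simultaneously in $M$. So $\xi'$ satisfies the bounds (A4) in probability, which suffices for (c). ∎

### Proof of Theorem 1 and variance estimates

Apply Lemma 1 with both orderings of the halves. Part (c) gives
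$$\mathbb P_V\{(\widehat\rho-\rho)^2+(\widehat\eta-\eta)^2\}=o_p(1).$$
By (C5), the Cauchy–Schwarz inequality and the uniform law of large numbers, $\widehat\Psi$ and its derivative converge uniformly in probability to $\Psi$ and its derivative. Hence $\widehat\beta\to\beta$ and $\widehat A\to A$. With probability tending to one, $\widehat\beta$ is interior and $\widehat A$ is nonsingular, so the first-order condition gives $\widehat\Psi(\widehat\beta)=0$. Therefore
$$\widehat\beta-\beta=\{A+o_p(1)\}^{-1}\widehat\Psi(\beta).$$

Apply part (b) componentwise with $(T,c,f)=(Y,a,h)$ and $(1,ma,g)$:
$$\widehat\Psi(\beta)=\mathbb P_M(Yh-g)+\mathbb P_V\{\eta(a-h)-\rho(ma-g)\}+o_p(n^{-1/2}).$$
Since $\eta=\rho m$, the validation summand equals $-(\eta h-\rho g)$. It has mean zero by (5), and then $Yh-g$ has mean zero by (4). Both are square integrable by (C1). This proves (9), and the central limit theorem gives the normal limit.

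For the variance, (C5) shows that evaluating $a$ and $ma$ at $\widehat\beta$ perturbs their values by $O_p(n^{-1/2})$ in root mean square. So part (c) applies to $\widehat h$ and $\widehat g$, and $\widehat\Sigma_M\to\Sigma_M$.

If $r\ge s$, write $\widehat\eta\widehat h-\eta h=\widehat\eta(\widehat h-h)+(\widehat\eta-\eta)h$. We have $|\widehat\eta|\le O_p(1)\bar\omega_U$ on $I_2$ and $E_V(\bar\omega_U^2|h|^2)<\infty$. By part (c), the difference tends to zero in empirical mean square. If $r<s$, exchange the two factors. The same argument treats $\widehat\rho\,\widehat g$, so $\widehat\Sigma_V\to\Sigma_V$. ∎

### Proof of Corollary 1

The statistic $\mathcal T_n$ is the norm of an average in a Hilbert space. With fourth moments and root-$n_V$ consistent least squares coefficients, $\mathcal T_n=\mathcal T+O_p(n_V^{-1/2})$, where $\mathcal T$ is its population version. The Gaussian kernel has a positive Fourier transform. Hence $\mathcal T=0$ exactly when the population residual satisfies
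$$E_V(e\mid U)=0,\qquad E_V(ee^{\rm T}\mid U)=\Sigma_e .\tag{A12}$$
With probability tending to one, the rule thus selects the estimator of Li et al. if (A12) holds and $C_1$ is nonsingular, and selects $\widehat\beta$ otherwise. Their assumptions, including the nonsingularity used in their proof, put us in the first case. Theorem 1 covers the second.

In the first case, (A12) holds in the main study as well, by (2) or by transportability and overlap. Let $\Sigma_x$ be the main-study residual covariance of $X$ on $W$. Then
$$\Sigma_z-\Sigma_e=C_1^{\rm T}\Sigma_xC_1,\qquad\Sigma_z\beta_1^*=C_1^{\rm T}\Sigma_x\beta_1 .$$
So the population version of (3) equals $\beta_1$. With $b=C_1^{-1}\beta_1$, their remaining formulas add $(c_0^{\rm T}b,C_2b)$ to the regression coefficients of $Y-b^{\rm T}Z$ on $(1,W)$, which gives $(\beta_0,\beta_2)$. Their estimator is a smooth function of first and second sample moments. The delta method gives asymptotic normality and a consistent sandwich variance. ∎

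### Proof of Theorem 2

For (i), apply Lemma 1(a) to each entry of $E_M(\tilde U\tilde U^{\rm T})$ and $E_M(\tilde UY)$, and use the eigenvalue bound.

For (ii), we use a random-sign mixture, as in Ingster and Suslina (2003) and Robins et al. (2009). The obstruction is related to the detection limit for many weak instruments (Mikusheva and Sun, 2022).

**Step 1: a hidden function.** Take tensor-product Daubechies wavelets on $\mathbb R^p$ that have more than $2\max(r,s)+1$ continuous derivatives and are orthogonal to polynomials of degree at most three (Daubechies, 1992). At each level $l\ge l_0$, with $l_0$ large and fixed, select a number of them of order $2^{lp}$ with disjoint supports in $(0,1/2)\times(0,1)^{p-1}$. Add to each its reflection in $x_1=1/2$, and normalize. We still call these orthonormal functions wavelets. Choose their number so that each level divides into $2^q$ equal classes.

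Let $b$ be smooth and supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}b(\cdot-j)^2=1$. Consider the periodizations of $2^{lq/2}\prod_ib(2^lw_i-j_i)$, for $j\in\{1,\dots,2^l\}^q$. Those with the same parity vector $j\bmod2$ have disjoint supports. Match the parity vectors to the $2^q$ classes, and multiply each such function by every wavelet in its class. If $q=0$, use the wavelets alone.

This gives $N_l\asymp2^{ld}$ functions $e_{lj}(x,w)$ at level $l$, orthonormal on $[0,1]^d$. For any signs $\varepsilon_{lj}$, the sums $v_l=\sum_j\varepsilon_{lj}e_{lj}$ satisfy
$$\int v_lv_{l'}\,dx=N_l1(l=l')\quad\text{for every }w .$$
Their derivatives of order $k$, up to the smoothness of the wavelets, are bounded by $C2^{ld/2+lk}$.

All sums below are over $l>l_0$ with $2^{ld}\le n^2$, so $\sum_l2^{l(d-4\gamma)}\asymp\Lambda_n^2$. Put
$$\varsigma_l=\frac{2^{-l\gamma}}{(n\Lambda_n)^{1/2}},\qquad v=\sum_l\varsigma_lv_l,\qquad\vartheta^2=\sum_l2^{-2l\gamma}\varsigma_l^2N_l,\qquad v^\sharp=\vartheta^{-1}\sum_l2^{-2l\gamma}\varsigma_lv_l .$$
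Directly,
$$\vartheta\asymp\epsilon_n,\qquad\int vv^\sharp dx=\vartheta\ \text{ for every }w,\qquad n^2\sum_lN_l\varsigma_l^4\le C .\tag{A13}$$
Also $\varsigma_l2^{ld/2}\le C2^{ld/4}n^{-1/2}$, so $\sup|v|\le C$.

When computing Sobolev norms, multiply by a fixed smooth cutoff equal to one on the cube. Let $F_l$ be the $l$th term of $v^\sharp$, and put $\delta_l=2^{-l\gamma}\varsigma_lN_l^{1/2}/\vartheta$, so that $\sum_l\delta_l^2=1$. Then $\sup|F_l|\le C2^{-l\gamma}\delta_l$ and, by interpolation, $\|F_l\|_{H^{2\gamma}}\le C2^{l\gamma}\delta_l$. For $l\le l'$,
$$|\langle F_l,F_{l'}\rangle_{H^\gamma}|\le\|F_l\|_{H^{2\gamma}}\|F_{l'}\|_{L^2}\le C2^{-(l'-l)\gamma}\delta_l\delta_{l'} .$$
Summing gives $\sup|v^\sharp|+\|v^\sharp\|_{H^\gamma}\le C$.

**Step 2: two families of laws.** Let $U$ be uniform on the cube in the validation study. Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$, and $P_\alpha(x)$ their tensor products. Attach distinct level-$l_0$ wavelets $e_\alpha(z)$ to the indices with $1\le|\alpha|\le2$. Write $e_{(1)},e_{(2)}$ for those attached to $P_1(x_1),P_2(x_1)$, and let $e_{(3)}$ be one more.

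For a small constant $\sigma>0$ and $t\in\{0,1\}$, put
$$K_0=1+\sigma\sum_{1\le|\alpha|\le2}P_\alpha(x)e_\alpha(z),\qquad m=\frac{P_1(x_1)}{2(1+2\sigma t\vartheta/\sqrt5)} .$$
Let $Y\in\{-1,1\}$ have conditional mean $m$ given $(X,Z,W)$. The function $m$ is linear, and its slopes at $t=0$ and $t=1$ differ by an amount of order $\epsilon_n$.

We now specify the density $K$ of $Z$ given $U$, and the ratio $\rho$. If $s\le r$, take
$$K=K_0+\sigma P_4(x_1)\{v(z,w)-\vartheta e_{(2)}(z)\},\qquad\rho=1+\sigma t\{P_4(x_1)+\vartheta P_2(x_1)\}.$$
If $r<s$, take
$$K=K_0+\sigma v(x,w)\{e_{(3)}(z)-te_{(2)}(z)\},\qquad\rho=1+\sigma\{v^\sharp(x,w)+t\vartheta P_2(x_1)\}.$$
For small $\sigma$ these are densities with values in $[1/2,2]$.

By (A13), a correction of $P_2(x_1)$ is $(e_{(2)}+v^\sharp)/\sigma$ in the first case. In the second case $(e_{(2)}+te_{(3)})/\sigma$ is one. Every other $P_\alpha$ with $1\le|\alpha|\le2$ is corrected by $e_\alpha/\sigma$. Linear combinations and multiplication by monomials in $w$ give the remaining corrections. By Step 1, all these laws belong to $\mathcal P_L$ for a large fixed $L$.

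**Step 3: the families cannot be distinguished.** The main-study density of $(Y,Z,W)$, relative to the uniform law, is $\int\rho(1+ym)K\,dx$. The function $\rho m$ is odd about $x_1=1/2$, and $P_1^2=1+2P_2/\sqrt5$. Together with orthogonality and (A13), these facts show that the density equals
$$1+\tfrac12\sigma ye_{(1)}+\sigma^2tv\quad(s\le r),\qquad1+\tfrac12\sigma ye_{(1)}+\sigma^2\vartheta e_{(3)}\quad(r<s).$$
The validation density is $K$. So every observed density has the form $p_0+\sigma p_1v$. Here $p_0\ge1/2$ is a density free of $t$ and of the signs, and $p_1$ is bounded and free of the signs.

Let $\mathbb Q$ be the law of all the data under the densities $p_0$. Let $\mathbb Q_t$ be their law under hypothesis $t$, averaged over independent uniform signs. Write $v'$ for the function built from an independent copy $\varepsilon'$ of the signs. Using $1+x\le e^x$ for each observation,
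$$1+\chi^2(\mathbb Q_t,\mathbb Q)\le E\exp\Big(\int vv'\,\Omega_0\Big)=E\exp(\varepsilon^{\rm T}M\varepsilon'),$$
for a fixed function $0\le\Omega_0\le C\sigma^2n$.

The matrix $M$ equals $\operatorname{diag}(\varsigma)M_0\operatorname{diag}(\varsigma)$, where $\|M_0\|\le C\sigma^2n$ by orthonormality. Hölder's inequality and (A13) give $\|M\|_2\le C\sigma^2$. Since $\cosh x\le e^{x^2/2}$, replacing each sign vector in turn by a standard normal vector can only increase the expectation. Hence
$$1+\chi^2(\mathbb Q_t,\mathbb Q)\le\det(I-M^{\rm T}M)^{-1/2}\le(1-C\sigma^4)^{-1/2}.$$
For small $\sigma$, the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is therefore at most $1/4$.

**Step 4: completeness and conclusion.** Add $\sum_{|\alpha|\ge3}c_\alpha P_\alpha(x)e_\alpha(z)$ to $K$. Use distinct wavelets not used before, and coefficients $c_\alpha>0$ so small that the supremum norms of the terms sum to at most $n^{-2}$. By orthogonality, the corrections are unchanged. The laws of the data change by $O(1/n)$ in total variation.

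Suppose that $E_V\{\delta(U)\mid S\}=0$, so that $\int\delta K\,dx=0$. Integrating in $z$ against the constant and each wavelet gives $\int\delta(x,w)P_\alpha(x)\,dx=0$ for all $\alpha$ and almost every $w$. Hence (C4) holds.

For large $n$ the two mixtures are within total variation distance $1/3$, so any test between them has an error probability of at least $1/3$. An estimator whose error is less than half the gap between the slopes identifies $t$. The gap has order $\epsilon_n$, which proves (ii). ∎
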